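\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\CAL}{\mathsf{CAL}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Sp}{\mathsf{Sp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\title{Near-optimal Calibration for All Scoring Functions of a Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When calibration error is measured by swap regret, the error of a median forecast depends on which scoring function is used to elicit the median. We ask whether one online predictor can be calibrated for all of these scoring functions at once. For outcomes on a grid of size $N$, we show that the minimax error after $T$ rounds is $\min\{T,\sqrt{T\log N}\}$, up to factors polylogarithmic in $T$, for every $N$. The upper bound extends to every ordinal property. It also contains two earlier $O(\sqrt T\log T)$ bounds as special cases: swap regret for convex losses (Hu, Schneider and Wu) and calibration decision loss (Hu and Wu). Our predictor is a randomized binary search whose probabilities have a closed form, and it uses $O(\log N)$ arithmetic operations per round. Under a non-degeneracy condition, we characterize the properties with a Lipschitz convex score for which sublinear error is possible. The median of an unrestricted real outcome is not one of them.
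\end{abstract}

\section{Introduction}

A learner has low swap regret if it cannot gain much in hindsight by replacing each of its actions with another. Hu, Schneider and Wu \cite{HSW} proved that $O(\sqrt T\log T)$ swap regret is achievable against Lipschitz convex losses on $[0,1]$, answering a question of Fishelson et al.\ \cite{FKO}. Their main application is to forecasting a statistical property such as the median. Given a scoring function $S$ that elicits the property, they measure the calibration error of predictions $p_t$ against outcomes $y_t$ by
\[
\CAL_S:=\sup_{\sigma:[0,1]\to[0,1]}\sum_{t=1}^T\big(S(p_t,y_t)-S(\sigma(p_t),y_t)\big).
\]
For the median they take $S(p,y)=|p-y|$.

This error depends on the scoring function as well as on the property. The median is elicited by $|\phi(p)-\phi(y)|$ for every increasing $\phi$, and choosing $\phi$ amounts to choosing a scale for the outcome. The choice matters. Suppose the outcome is always $2/T$ and the prediction is always $1/T$. The total error under the absolute loss is $1$. But a user who consults the forecast to bet on whether the outcome exceeds $1.5/T$ is wrong in every round.

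We therefore ask: \emph{can a single predictor be calibrated for every scoring function of a property, and at what rate?} For the mean of a binary outcome, Hu and Wu \cite{HW} obtain $O(\sqrt T\log T)$. That case is special, because the forecast describes the whole distribution and the users' losses are linear in it. For the median on a grid of size $N$, the bounds that we know how to derive from earlier work are polynomial in $N$.

\subsection{Our Contributions}

We describe a property by an \emph{identification function} $V:[0,1)\times Y\to[-1,1]$, where $Y$ is the outcome space. We assume that $V(e,y)$ is non-decreasing and right-continuous in the \emph{threshold} $e$. The right derivative of any $1$-Lipschitz convex score is such a function, so this covers every property treated in \cite{HSW}. Each finite measure $\lambda$ on $[0,1)$ gives a consistent scoring function
\begin{equation}\label{eq:mix}
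S_\lambda(p,y):=\int_{[0,p)}V(e,y)\,\mathrm d\lambda(e),
\end{equation}
which need not be convex or continuous. For the median, $V(e,y)=2\I[y\le e]-1$. In this case $S_\lambda$ equals $|\phi(p)-\phi(y)|$ with $\phi(p)=\lambda([0,p))$, up to a function of $y$ that does not affect the error.

\begin{problem}[Calibration for all scoring functions]\label{prob:main}
In round $t=1,\ldots,T$,
\begin{enumerate}
\item the predictor announces a distribution $\rho_t$ on $[0,1]$;
\item the adversary, who knows $\rho_t$ and the past, selects $y_t\in Y$;
\item $p_t$ is sampled from $\rho_t$, and both $p_t$ and $y_t$ are revealed.
\end{enumerate}
The predictor minimizes the expectation of $\CAL^*_V:=\sup_\lambda\CAL_{S_\lambda}$, where $\lambda$ ranges over all probability measures on $[0,1)$.
\end{problem}

Note that the scoring function is chosen in hindsight. For $\varepsilon\ge0$, let $N_\varepsilon(V)$ be the least $N$ for which some grid $0=z_0<\cdots<z_N=1$ satisfies
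\begin{equation}\label{eq:grid}
V(e,y)-V(z_i,y)\le\varepsilon\quad\text{for all } i<N,\ e\in[z_i,z_{i+1}),\ y\in Y.
\end{equation}
If there is no such grid, then $N_\varepsilon(V)=\infty$. Throughout, $T\ge2$.

\begin{theorem}\label{thm:main}
If $N=N_\varepsilon(V)$ is finite, then some predictor for Problem~\ref{prob:main} guarantees
\[
\E[\CAL^*_V]\le\varepsilon T+O\big(\sqrt{T\log(N+1)\log T}\big).
\]
Given the grid, it uses $O(\log(N+1))$ operations on real numbers and at most three evaluations of $V$ per round.
\end{theorem}

For the absolute loss alone, the bound of \cite{HSW} does not depend on the resolution of the outcomes. For all scoring functions together, the dependence in Theorem~\ref{thm:main} is necessary.

\begin{theorem}\label{thm:lower}
Consider the median with $Y=\{0,1/N,\ldots,1\}$ and $N\ge2$. For every predictor there is a fixed outcome sequence on which $\E[\CAL_V^*]$ is
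\begin{enumerate}
\item[(a)] $\Omega(\sqrt{T\log N})$, provided that $\ln N\le T^{1/3}$;
\item[(b)] $\Omega\big(\min\{\sqrt{T\log N/\log T},\ T/\log^3T\}\big)$, for every $N$.
\end{enumerate}
\end{theorem}

Thus the minimax rate for the median is $\min\{T,\sqrt{T\log N}\}$ up to factors polylogarithmic in $T$. In the range of part (a) the gap is a factor $\sqrt{\log T}$, which we do not close. The numbers $N_\varepsilon(V)$ also decide whether sublinear error is possible at all.

\begin{theorem}\label{thm:dichotomy}
Suppose there are $c>0$ and $y^+,y^-\in Y$ with $V(e,y^+)\ge c$ and $V(e,y^-)\le-c$ for all $e$. If $N_\varepsilon(V)<\infty$ for every $\varepsilon>0$, then the minimax value of Problem~\ref{prob:main} is $o(T)$. Otherwise it is $\Omega(T)$, with a constant depending on $V$. The second case includes every $q$-quantile, $0<q<1$, with $Y=[0,1]$.
\end{theorem}

Finally, we remove the assumption of a Lipschitz convex score. Let the possible reports be $0,\ldots,N$. Call a bounded function $V:\{0,\ldots,N-1\}\times Y\to\R$ \emph{ordinal} if each $V(e,\cdot)$ takes both positive and negative values, and no finitely supported distribution of $y$ has $\E V(e,y)>0>\E V(e+1,y)$. This describes a property whose level sets are consecutive slices of the set of distributions, as in \cite{LS}. Its scoring functions are
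\begin{equation}\label{eq:ordinal}
S(p,y)=S(0,y)+\sum_{e<p}\lambda_eV(e,y),\qquad\lambda_e\ge0,
\end{equation}
and swap functions now act on $\{0,\ldots,N\}$.

\begin{theorem}\label{thm:ordinal}
For every ordinal $V$, some predictor guarantees
\[
\E\big[\sup\nolimits_S\CAL_S\big]=O\big(\sqrt{T\log(N+1)}\,\log^2T\big),
\]
where $S$ ranges over all scoring functions \eqref{eq:ordinal} with values in $[0,1]$. The constant is absolute.
\end{theorem}

\subsubsection{Implications for Quantiles, Expectiles and Convex Losses}

For $Y\subseteq[0,1]$, the $q$-quantile has $V(e,y)=\I[y\le e]-q$, and the $q$-expectile has $V(e,y)=|\I[y\le e]-q|\,(e-y)$. The mean is the $1/2$-expectile. Under mild regularity conditions, every consistent score for these properties has the form \eqref{eq:mix} plus a function of $y$ \cite[Theorems 1a and 1b]{EGJK}. If $0,1\in Y$ and the score takes values in $[0,1]$, then $\int(|V(e,0)|+|V(e,1)|)\,\mathrm d\lambda\le2$. So $\lambda$ has mass at most $2$ for quantiles and at most $2/\min\{q,1-q\}$ for expectiles. Up to these factors, $\CAL_V^*$ bounds the error of all bounded consistent scores.

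\begin{corollary}\label{cor}
Each of the following guarantees is achievable in Problem~\ref{prob:main}.
\begin{enumerate}
\item[(a)] For any quantile, with outcomes in a known set of $N\ge2$ points, $\E[\CAL^*_V]=O(\sqrt{T\log N\log T})$.
\item[(b)] For any expectile, with $Y=[0,1]$, $\E[\CAL^*_V]=O(\sqrt T\log T)$.
\item[(c)] For any $V$ and $B\ge1$, $\E[\sup_\lambda\CAL_{S_\lambda}]=O(\sqrt{T\log(BT)\log T})$, where $\lambda$ ranges over probability measures with density at most $B$.
\end{enumerate}
\end{corollary}

For the median of a real outcome, part (c) covers all $B$-Lipschitz changes of scale $\phi:[0,1]\to[0,1]$, at a cost logarithmic in $B$. Applying \cite{HSW} directly would cost a factor $B$.

The corollary also recovers two known rates, now with $O(\log T)$ operations per round. Part (b) for binary means is the bound of \cite{HW}. Part (c) gives the expected swap regret bound of \cite{HSW}: take $B=1$, let $Y$ be the set of $1$-Lipschitz convex losses, and let $V(e,\ell)$ be the right derivative of $\ell$ at $e$.

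\subsection{Technical Overview}

\paragraph{From an average to a maximum.}
The error of $S_\lambda$ is at most the $\lambda$-average of the errors of individual thresholds. The theorem of \cite{HSW} controls the uniform average, whereas we must control the maximum. In their multi-scale binning, a bin of width $r$ tolerates a bias proportional to $1/r$. This is harmless on average, since only thresholds near the bin are affected. Those thresholds, however, can have linear error.

\paragraph{Binary search with a tolerance.}
For intuition, suppose that the predictor knows the expectation $\bar g$ of $V(\cdot,y_t)$. It can search for the sign change of $\bar g$, stopping at a query $c$ if $|\bar g(c)|\le\theta$ and descending otherwise. Each stop costs $\theta$ to the thresholds in the current range. In return, the bins just below the query see a drift of at least $\theta$ in the correct direction at $c$. Their sampling noise then costs thresholds beyond $c$ only $O(1/\theta)$ in total. The idea of absorbing sampling noise by a drift comes from \cite{HSW}.

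\paragraph{Counts in place of widths.}
We set $\theta=R/n$, where $n$ is the number of stops at the node so far and $R$ is a parameter. The noise costs $n/R$ then add up to $O(T/R)$ over the whole tree, whatever its size. The stops at a node cost $O(R\log T)$, and each threshold pays for only one path of $O(\log N)$ nodes. Balancing the two terms gives Theorem~\ref{thm:main}.

\paragraph{A closed form.}
The actual predictor does not know $\bar g$. It keeps an exponential potential for each inequality used above. Stopping and descending impose opposite inequalities on $\bar g(c)$, so we can choose the probabilities to make their contributions cancel exactly. These equations are solved from the leaves up, without a linear program or a minimax argument.

\paragraph{Lower bounds.}
The adversary draws outcomes from the two ends of a shrinking random interval. A predictor that follows the interval must keep using new bins, and the noise of all these bins is charged to one threshold. A predictor that falls behind is wrong for the thresholds in between. For very large $N$, occasional random sidesteps collect the latter errors on one threshold too.

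\subsection{Related Work}

The closest results are \cite{HSW,HW}. Appendix~\ref{app:related} discusses other work and the origins of our techniques.

\section{Preliminaries}

Write $x_+=\max\{x,0\}$. Let $\chi(p,e)=+1$ if $e<p$, and $\chi(p,e)=-1$ otherwise. With $g_t(e):=V(e,y_t)$, define
\begin{equation}\label{eq:err}
G_p(e):=\sum_{t:\,p_t=p}g_t(e),\qquad \Err(e):=\sum_p\big(\chi(p,e)\,G_p(e)\big)_+ .
\end{equation}

\begin{lemma}\label{lem:threshold}
We have $\CAL_{S_\lambda}\le\int\Err\,\mathrm d\lambda$ and $\CAL^*_V=\sup_e\Err(e)$.
\end{lemma}
\begin{proof}
Swapping $p$ to $p'$ gains $\int(\I[e<p]-\I[e<p'])\,G_p(e)\,\mathrm d\lambda(e)$. The first factor is either $0$ or $\chi(p,e)$, so summing over $p$ gives the inequality. When $\lambda$ is a point mass, the better of $p'=0$ and $p'=1$ gives equality.
\end{proof}

\begin{problem}[Threshold game]\label{prob:discrete}
The predictions are $0,\ldots,N$ and the thresholds are $0,\ldots,N-1$. The order of play is as in Problem~\ref{prob:main}, but the adversary selects a non-decreasing function $g_t$ from thresholds to $[-1,1]$. The predictor minimizes $\E[\max_e\Err(e)]$, with $\Err$ given by \eqref{eq:err}.
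\end{problem}

\section{Efficient Algorithm}\label{sec:alg}

We solve Problem~\ref{prob:discrete} and then deduce Theorem~\ref{thm:main}. For convenience, set $g_t(-1)=g_t(0)$ and $g_t(N)=g_t(N-1)$.

\subsection{The Search Tree}

Each node $v$ has a range $(l_v,u_v)$ with integer endpoints. The root has range $(-1,N)$ and depth $0$. A node is a leaf if $u_v-l_v\le1$. Otherwise it has a \emph{query}
\[
c_v=\lfloor(l_v+u_v)/2\rfloor,\qquad c_v=l_v,\qquad\text{or}\qquad c_v=u_v,
\]
according to whether its depth is $0$, $1$ or $2$ modulo $3$. Its left child $v^{-1}$ has range $(l_v,c_v)$, and its right child $v^{+1}$ has range $(c_v,u_v)$. A path from the root contains at most $h:=3\lceil\log_2(N+1)\rceil$ internal nodes.

An internal node predicts $p(v)=\min\{c_v+1,N\}$, and a leaf predicts $p(v)=\min\{l_v+1,N\}$. Thus $\chi(p(v),e)=+1$ exactly when $e\le c_v$, or, for a leaf, when $e\le l_v$.

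For an internal node $v$ and a side $s\in\{-1,+1\}$, the \emph{spine} $\Sp(v,s)$ is the path that starts at $v^s$ and repeatedly moves to the child on side $-s$ until it reaches a leaf. The repeated queries at the endpoints keep the spines short.

\begin{lemma}\label{lem:spine}
Every spine has at most four nodes. If $l_w\ne-1$, then $w\in\Sp(v,+1)$ for an ancestor $v$ with $c_v=l_w$. If $u_w\ne N$, then $w\in\Sp(v,-1)$ for an ancestor $v$ with $c_v=u_w$.
\end{lemma}
\begin{proof}
The left child of a node that queries its left endpoint is a leaf. Such a node occurs among any three consecutive internal nodes of a path. The same holds on the right, which proves the first claim. For the other two, take $v$ to be the last node at which the path from the root to $w$ turns right, respectively left.
\end{proof}

\subsection{The Predictor}

Fix an integer $R\ge1$. In each round the predictor selects a node and outputs its prediction. Let $n_v$ be the number of earlier rounds in which $v$ was selected. An internal node is \emph{open} if $n_v\ge R$, and its \emph{tolerance} is then $\theta_v:=R/n_v\le1$. A node can be selected only if all its proper ancestors are open.

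When $v$ opens, it creates an \emph{account} $(v,s,w)$ for each side $s$ and each \emph{holder} $w\in\{v\}\cup\Sp(v,s)$. This makes at most ten accounts. Each has a balance $Z_{v,s,w}$, initially $0$, and a positive \emph{stake}
\[
\omega_{v,s,w}:=\exp(\theta_vZ_{v,s,w})\quad(w\ne v),\qquad
\omega_{v,s,v}:=\exp(\theta_vZ_{v,s,v}-2\theta_v^2).
\]

We define a distribution $\kappa_v$ on the subtree of each node $v$. If $v$ is not open, $\kappa_v$ is the point mass $\delta_v$. If $v$ is open,
\begin{equation}\label{eq:kappa}
\kappa_v\ \propto\ \delta_v+\sum_{s=\pm1}\frac{\omega_{v,s,v}}{\sum_{w\in\Sp(v,s)}\kappa_{v^s}(w)\,\omega_{v,s,w}}\ \kappa_{v^s}.
\end{equation}
The denominators are positive because $\kappa_{v^s}(v^s)>0$. Let $\kappa$ be the distribution at the root. Its restriction to the subtree of an open node $v$ is proportional to $\kappa_v$. Hence
\begin{equation}\label{eq:balance}
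\kappa(v)\,\omega_{v,s,v}=\sum_{w\in\Sp(v,s)}\kappa(w)\,\omega_{v,s,w}\qquad\text{for every open $v$ and every side $s$.}
\end{equation}

\paragraph{Prediction Algorithm.} In round $t$:
\begin{enumerate}
\item Sample a node $w$ from $\kappa$ and predict $p(w)$.
\item Observe $g_t$. Add $s\,g_t(c_v)$ to every balance $Z_{v,s,w}$ with $v\ne w$. If $w$ is open, also add $-s\,g_t(c_w)-2\theta_w$ to $Z_{w,s,w}$ for $s=\pm1$.
\item Increase $n_w$ by one. This may open $w$ or lower its tolerance.
\end{enumerate}

\subsection{Analysis}

Define the potential
\[
\Psi:=\sum_{(v,s,w)}\theta_v^{-1}\exp(\theta_vZ_{v,s,w}),
\]
where the sum is over existing accounts. Each term is at least $(Z_{v,s,w})_+$.

\begin{lemma}\label{lem:potential}
After $T$ rounds, $\E[\Psi]\le10T/R$.
\end{lemma}
\begin{proof}
For $|a|\le1$ and $0<\theta\le1$, the bound $\exp(x)\le1+x+x^2$ for $x\le1$ gives
\begin{align*}
\exp(\theta a)&\le1+\theta(a+\theta),\\
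\exp(\theta(-a-2\theta))&\le\exp(-2\theta^2)\big(1+2\theta^2-\theta(a+\theta)\big)\le1-\theta\exp(-2\theta^2)(a+\theta).
\end{align*}
Apply these with $a=s\,g_t(c_v)$. Conditionally on the past and on $g_t$, the expected change of $\Psi$ in step 2 is at most
\[
\sum_{v\text{ open}}\ \sum_{s=\pm1}\Big(\sum_{w\in\Sp(v,s)}\kappa(w)\,\omega_{v,s,w}-\kappa(v)\,\omega_{v,s,v}\Big)\big(s\,g_t(c_v)+\theta_v\big),
\]
which is zero by \eqref{eq:balance}.

For step 3, the derivative of $\tau\exp(Z/\tau)$ in $\tau>0$ is $(1-Z/\tau)\exp(Z/\tau)\le1$. If the selected node $w$ is already open, then $1/\theta_w$ grows by $1/R$, so $\Psi$ grows by at most $10/R$. If $w$ opens now, then $\Psi$ grows by at most $10$, which we charge to the first $R$ selections of $w$. The total increase from step 3 is therefore at most $10T/R$.
\end{proof}

\begin{lemma}\label{lem:attribute}
After $T$ rounds, $\max_e\Err(e)\le\Psi+hR(3+2\ln T)$.
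\end{lemma}
\begin{proof}
Fix $e$. Let $G_w$ be the sum of the functions $g_t$ over the rounds in which node $w$ was selected, and let $\chi_w=\chi(p(w),e)$. The positive part is subadditive, so $\Err(e)\le\sum_w(\chi_wG_w(e))_+$. Each $G_w$ is non-decreasing. Every node $w$ that was ever selected falls into one of three cases.
\begin{enumerate}
\item Suppose $e\le l_w$. Then $\chi_wG_w(e)=G_w(e)\le G_w(l_w)=Z_{v,+1,w}$, where $v$ is given by Lemma~\ref{lem:spine}. The last equality holds because $v$ opened before $w$ was first selected.
\item Suppose that $e>u_w$, or that $w$ is a leaf and $e>l_w$. Then $\chi_w=-1$ and $e\ge u_w$. In the same way, $\chi_wG_w(e)\le-G_w(u_w)=Z_{v,-1,w}$ for an ancestor $v$.
\item Otherwise $w$ is internal and $l_w<e\le u_w$. Monotonicity gives $\chi_wG_w(e)\le\chi_wG_w(c_w)$. This is at most $R$ if $w$ never opened. If it did, then
\[
\chi_wG_w(c_w)\le R+Z_{w,-\chi_w,w}+2\sum_{n=R}^{T}\frac Rn\le Z_{w,-\chi_w,w}+R(3+2\ln T).
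\]
\end{enumerate}
The sets $(l_w,u_w]$ at any one depth are disjoint, so at most $h$ nodes fall into the third case. Different nodes use different accounts, and the positive parts of all balances sum to at most $\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}]
Take $R=\lceil\sqrt{T/(h\ln T)}\rceil$. The two lemmas give $\E[\max_e\Err(e)]=O(\sqrt{Th\log T})$ in Problem~\ref{prob:discrete} when $T\ge h\ln T$. Otherwise this bound follows from $\Err(e)\le T$.

Given a grid, run the algorithm on the functions $i\mapsto V(z_i,y_t)$, and output $z_j$ when it predicts $j$. Every prediction is on the same side of $e\in[z_i,z_{i+1})$ as of $z_i$. So in Problem~\ref{prob:main},
\begin{equation}\label{eq:round}
\Err(e)\le\Err(z_i)+\sum_{t=1}^T\big(V(e,y_t)-V(z_i,y_t)\big).
\end{equation}
Together with \eqref{eq:grid} and Lemma~\ref{lem:threshold}, this proves the error bound.

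To implement the algorithm, store at each open node the three probabilities in \eqref{eq:kappa}: stop, go left, go right. Sampling is a walk from the root. By Lemma~\ref{lem:spine}, the probabilities at a node can be computed in constant time from its accounts and the probabilities on its spines. After $w$ is selected, only $w$ and its ancestors need recomputing, from the bottom up. Step 2 reads $g_t$ only at $l_w$, $u_w$ and, if $w$ is open, $c_w$.

For Corollary~\ref{cor}(a), use the possible outcomes together with $0$ and $1$ as the grid, and take $\varepsilon=0$. For (b), $V$ is $1$-Lipschitz in $e$, so $N_{1/T}(V)\le T$. For (c), use the uniform grid with $N=\lceil BT\rceil$ and integrate \eqref{eq:round} against $\lambda$. Each cell has mass at most $B/N$, and $V(\cdot,y_t)$ has total variation at most $2$. The last term of \eqref{eq:round} thus contributes at most $2BT/N\le2$.
\end{proof}

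\section{Ordinal Properties}

An ordinal $V$ becomes monotone after rescaling each threshold, an idea used in \cite{FF}. The rescaled values can be arbitrarily large, so Theorem~\ref{thm:main} does not apply directly. We show that only $O(\log T)$ orders of magnitude matter, and we keep an account for each.

\begin{proof}[Proof of Theorem~\ref{thm:ordinal}]
\emph{Rescaling.} The convex hull of the points $(V(e,y),V(e+1,y))$ avoids the open cone $\{(x,x'):x>0>x'\}$. By separation, there are $\alpha,\beta\ge0$, not both zero, with $\alpha V(e,\cdot)\le\beta V(e+1,\cdot)$. Both are positive because each function takes both signs. Multiplying each $V(e,\cdot)$ by a positive constant does not change the family \eqref{eq:ordinal}, so we may assume that $V$ is non-decreasing in $e$.

Let $m_e:=\sup_y|V(e,y)|$, and normalize so that $\min_em_e=m_{e_0}=1$. Every sublevel set of $m$ is an interval of thresholds, and
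\begin{equation}\label{eq:onesided}
V(e,\cdot)\ge-1\ \text{ for } e\ge e_0,\qquad V(e,\cdot)\le1\ \text{ for } e\le e_0.
\end{equation}

\emph{Truncation.} Let $S$ take values in $[0,1]$, and let $x>0$. If $e_1$ is the first threshold with $\sup_yV(e_1,y)\ge x$, then for every $y$,
\[
1\ge S(N,y)-S(e_1,y)\ge V(e_1,y)\sum_{e\ge e_1}\lambda_e .
\]
With the symmetric bound for negative values, this gives $\sum_{e:\,m_e\ge x}\lambda_e\le2/x$.

We play only on the interval of thresholds $\mathcal I=\{e:m_e\le T\}$, using predictions from $\min\mathcal I$ to $1+\max\mathcal I$. By \eqref{eq:onesided}, each $e\notin\mathcal I$ then has $\Err(e)\le T$. Grouping $\mathcal I$ by $\lfloor\log_2m_e\rfloor$ gives $\sum_{e\in\mathcal I}\lambda_em_e=O(\log T)$. As in Lemma~\ref{lem:threshold}, it follows that
\begin{equation}\label{eq:normalized}
\sup\nolimits_S\CAL_S\le2+O(\log T)\cdot\max_{e\in\mathcal I}\Err(e)/m_e.
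\end{equation}
Split $\mathcal I$ into maximal runs on which $\lfloor\log_2m_e\rfloor$ is constant. There are $O(\log T)$ runs. Let $F$ be the set of their endpoints.

\emph{The predictor.} Use the tree of Section~\ref{sec:alg} on $\mathcal I$, with tolerances $\theta_v=R/(3n_v)\le1/3$. Consider an account $(v,s,w)$ and write $\theta=\theta_v$. Let $\chi=s$ if $w\ne v$, and $\chi=-s$ if $w=v$. Replace the account by one sub-account for each $e\in F\cup\{c_v\}$ with $\chi\cdot(c_v-e)\ge0$. When $w$ is selected, its balance increases by
\[
a:=\chi V(e,y_t)/m_e\quad\text{if }w\ne v,\qquad\qquad a-8\theta\quad\text{if }w=v.
\]

By \eqref{eq:onesided}, there is a sign $\zeta$, depending only on $e$ and $\chi$, with $\zeta a\ge-1/m_e$. Hence $a^2\le|a|\le\zeta a+2/m_e$. Put $r=(1+\zeta\theta)/m_e$, so that $2/(3m_e)\le r\le4/3$. Since $\chi V(e,y_t)\le\chi V(c_v,y_t)$, we obtain
\begin{align*}
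\exp(\theta a)&\le1+\theta a+\theta^2a^2\le1+\theta r\big(\chi V(c_v,y_t)+3\theta\big),\\
\exp(\theta(a-8\theta))&\le1+\theta r\exp(-8\theta^2)\big(\chi V(c_v,y_t)-3\theta\big).
\end{align*}
The second line follows from the first and $1+6r\theta^2\le\exp(8\theta^2)$.

Give a sub-account with balance $Z$ the stake $r\exp(\theta Z)$ if $w\ne v$, and $r\exp(\theta Z-8\theta^2)$ if $w=v$. Let $\omega_{v,s,w}$ be the sum of these stakes, and define $\kappa$ by \eqref{eq:kappa}.

\emph{Analysis.} Let $\Psi$ be summed over sub-accounts. The cancellation in Lemma~\ref{lem:potential} holds with common factor $sV(c_v,y_t)+3\theta_v$. Each node creates $O(\log T)$ sub-accounts, so $\E[\Psi]=O(T\log T/R)$.

Each case of Lemma~\ref{lem:attribute} moves from the given threshold $e$ to a query $c$ with $\chi_w\cdot(c-e)\ge0$. We now move towards $c$ only as far as the run containing $e$ allows, reaching some $e'\in F\cup\{c\}$. The corresponding account has a sub-account for $e'$, and
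\[
(\chi_wG_w(e))_+/m_e\le2\,(\chi_wG_w(e'))_+/m_{e'}.
\]
The same three cases therefore give $\max_{e\in\mathcal I}\Err(e)/m_e\le2\Psi+O(hR\log T)$. If $h\le T$, take $R=\lceil\sqrt{T/h}\rceil$ and apply \eqref{eq:normalized}. If $h>T$, the theorem follows from $\CAL_S\le T$.
\end{proof}

\section{Lower Bounds}

For any set $P$ of predictions, even one chosen in hindsight, \eqref{eq:err} gives
\begin{equation}\label{eq:linear}
\Err(e)\ge X(P,e):=\sum_{t}\I[p_t\in P]\,\chi(p_t,e)\,g_t(e).
\end{equation}
We also need the fact that a predictor cannot avoid sampling noise by choosing when to use a bin.

\begin{lemma}\label{lem:noise}
Let $\xi_1,\ldots,\xi_T$ be uniform signs, and let $\iota_1,\ldots,\iota_T\in\{0,1\}$. Suppose each $\xi_t$ is independent of $(\iota_1,\xi_1,\ldots,\xi_{t-1},\iota_t)$. Put $G=\sum_t\iota_t\xi_t$ and $m=\sum_t\iota_t$. Then $\E[G_+]\ge\E[\min\{m,n\}]/(8\sqrt n)$ for every $n\ge1$.
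\end{lemma}
\begin{proof}
Let $G'$ and $m'$ be the two sums stopped when the first reaches $k=\lceil\sqrt n\rceil$ in absolute value, or at time $T$ if it never does. Then $\min\{m,n\}\le m'+G'^2$. By optional stopping,
\[
\E m'=\E G'^2\le k\,\E|G'|\le k\,\E|G|=2k\,\E G_+ .
\]
The claim follows from $k\le2\sqrt n$.
\end{proof}

\subsection{The Median on a Grid}

Scale the outcomes to $\{0,\ldots,N\}$ and consider only integer thresholds. Rounding a prediction up to an integer preserves its side of every threshold, and merging bins cannot increase $\Err$. We may thus work in Problem~\ref{prob:discrete}, with $g_t(e)=2\I[y_t\le e]-1$. By clipping predictions, we may also replace $N$ by any smaller value.

Our outcome sequences are random and do not depend on the predictions. It therefore suffices to bound $A:=\E[\max_e\Err(e)]$ from below.

First consider outcomes that are uniform on $\{0,N\}$. Applying Lemma~\ref{lem:noise} with $n=T$ to the predictions on each side of one threshold gives $A\ge\sqrt T/8$. This proves both parts of Theorem~\ref{thm:lower} for $N<5$, and part (b) for $N<(6T^3)^2$. Appending such outcomes to another sequence cannot decrease $A$, since $\max_e\Err(e)$ is convex in the sums $G_p(e)$. We may therefore use $D$ phases of $n=\lfloor T/D\rfloor$ rounds and ignore the remaining rounds.

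\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Assume $N=5^D$ with $1\le D\le T^{1/3}$, so that $D\le\sqrt n$. Let $I_1=[0,N]$. Let $I_{k+1}$ be the second or the fourth closed fifth of $I_k=[a_k,b_k]$, chosen uniformly. In phase $k=1,\ldots,D$, the outcomes are independent and uniform on $\{a_k,b_k\}$. Let $H$ count the rounds whose prediction lies in the interval of the current phase.

Let $e^*=a_{D+1}$. Conditionally on all the intervals, the values $g_t(e^*)$ are independent uniform signs. If $p$ is predicted $n_p$ times, Lemma~\ref{lem:noise} gives
\[
A\ge\frac1{8\sqrt n}\,\E\sum_p\min\{n_p,n\}.
\]
Call a round of phase $k$ \emph{good} if $p_t\in I_k\setminus I_{k+1}$. These sets are disjoint, so each $p$ is predicted in at most $n$ good rounds. The choice of $I_{k+1}$ is independent of the predictions in phase $k$, so the expected number of good rounds is at least $\E H/2$. Hence $\E H\le16\sqrt nA$.

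No prediction lies outside $I_1$. For $k\ge2$, consider $X(\{p<a_k\},a_k-1)$. The threshold $a_k-1$ separates the two outcomes of each earlier phase, so those phases contribute zero in expectation. From phase $k$ on, each prediction below $a_k$ contributes $+1$. By \eqref{eq:linear}, phase $k$ has at most $A$ such predictions in expectation. The threshold $b_k$ gives the same bound for predictions above $b_k$. Altogether,
\[
nD\le16\sqrt nA+2DA\le18\sqrt nA,
\]
and so $A=\Omega(\sqrt{TD})$.
\end{proof}

When $D$ is large, this argument lets the predictor fall behind and spread the resulting errors over many thresholds. To prevent this, we sometimes move the final threshold to one side of a whole block of outcomes.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $L=T^3$. Let $D=2^J$ be the largest power of two with $D\le T$ and $(6L)^D\le N$. We may assume that $J\ge1$ and $N=(6L)^D$. Set $\alpha=1/(4J^2)$.

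\paragraph{Construction.}
Number the phases $0,\ldots,D-1$. For $1\le i<D$, the \emph{level} of $i$ is the largest $j$ such that $2^j$ divides $i$. Define $i^-=i-2^j$ and the \emph{block} $B_i=\{i,\ldots,i+2^j-1\}$. Any two blocks are nested or disjoint, and each phase lies in at most $J$ blocks. Give each block an independent \emph{mark} $\mu_i$, equal to $+1$ or $-1$ with probability $\alpha/2$ each and to $0$ otherwise. Call the block \emph{marked} if $\mu_i\ne0$.

Phase $k$ has an interval $K_k$, with $K_0=[0,N]$. Its three closed thirds are its \emph{left wing}, \emph{core} and \emph{right wing}. In each round $t$ of the phase, draw a uniform sign $\xi_t$. The outcome is the left endpoint of the core if $\xi_t=+1$, and the right endpoint otherwise.

A \emph{random piece} of an interval is obtained by cutting it into $2L$ equal closed parts and choosing one of the $L$ odd-numbered parts uniformly. If no marked block ends with phase $k$, let $K_{k+1}$ be a random piece of the core of $K_k$. Otherwise, take the largest such block $B_i$, and let $K_{k+1}$ be a random piece of the wing of $K_i$ on side $\mu_i$. All endpoints are integers, and $K_D$ has length at least $1$. Let $e^*$ be the left endpoint of $K_D$.

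Call an index $i$ \emph{live} if no marked block contains both $i-1$ and $i$. Call a phase \emph{clean} if no marked block contains it. Each of these events has probability at least $1-\alpha J\ge3/4$. We use four facts.
\begin{enumerate}
\item[(F1)] If $i$ is live, then $K_k\subseteq K_i$ for all $k\ge i$. Also, for every $i$, all outcomes of block $B_i$ lie in the core of $K_i$. Both statements follow by induction over the phases.
\item[(F2)] In a clean phase, $g_t(e^*)=\xi_t$. In any other phase, $g_t(e^*)$ is the mark of the largest marked block containing it. Indeed, the index just after the clean phase, or just after that block, is live. By (F1), $K_D$ lies in the corresponding core or wing.
\item[(F3)] Fix a round $t$, and negate $\xi_t$ and the marks of all blocks containing its phase. Marks are used only when their blocks end. So this operation preserves the probability law, the play up to and including $p_t$, and the set of marked blocks. It negates $g_t(e^*)$. Thus $\E[Ug_t(e^*)]=0$ for every bounded $U$ that it leaves unchanged.
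\item[(F4)] The interval $K_k$ contains a prediction made before phase $k$ with probability at most $T/L$. So for any random $P\subseteq K_k$, the rounds before phase $k$ contribute at least $-1/T$ to $\E X(P,e^*)$.
\end{enumerate}

\paragraph{Predictions inside the current interval.}
Let $H_k$ count the predictions of phase $k$ that lie in $K_k$. If phase $k$ is clean, let $P_k$ consist of those $p\in K_k\setminus K_{k+1}$ for which phase $k$ makes a positive contribution to $X(\{p\},e^*)$. Otherwise let $P_k=\emptyset$. By (F1), the sets $P_k$ are disjoint. Moreover, for a clean phase and $p\notin K_{k+1}$, the sign $\chi(p,e^*)$ is determined by $K_{k+1}$.

By (F3), the rounds after phase $k$ contribute zero to $\E X(P_k,e^*)$. The rounds before it are covered by (F4). For phase $k$ itself, condition on all marks and pieces and apply Lemma~\ref{lem:noise} to each $p\in K_k\setminus K_{k+1}$. Given the play up to a prediction $p_t$ of this phase, the probability that the phase is clean and $p_t\notin K_{k+1}$ is at least $1/4$. So the phase contributes at least $\E H_k/(32\sqrt n)$. Summing over $k$ and using \eqref{eq:linear} gives
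\begin{equation}\label{eq:hits}
\sum_k\E H_k\le32\sqrt n\,(A+1).
\end{equation}

\paragraph{Predictions outside the current interval.}
Let $M_i$ count the predictions made during block $B_i$ that lie in $K_{i^-}\setminus K_i$. Every prediction of phase $k$ outside $K_k$ is counted by some $M_i$. To see this, follow the sequence $k,k^-,(k^-)^-,\ldots,0$. Each nonzero term $i$ satisfies $k\in B_i$, and the prediction lies in $K_0$.

Fix a level $j$ and an index $i$ of that level. If $i$ is live and $\mu_i\ne0$, let $P_i$ be the part of $K_{i^-}\setminus K_i$ on side $\mu_i$ of $K_i$. Otherwise let $P_i=\emptyset$. These sets are disjoint by (F1), since any later index $i'$ of level $j$ has $(i')^->i$. We split $\E X(P_i,e^*)$ into four parts.
\begin{itemize}
\item The rounds before phase $i^-$ contribute at least $-1/T$, by (F4).
\item Consider a round in phases $i^-,\ldots,i-1$. Given all marks and pieces, its contribution has mean zero if its phase is clean. The probability that $\mu_i\ne0$ and its phase is not clean is at most $\alpha^2J$. So it contributes at least $-\alpha^2J$. There are $nD/2$ such rounds over all $i$ of level $j$.
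\item During $B_i$, each prediction in $P_i$ contributes $+1$, by (F2). The mark $\mu_i$ and the event that $i$ is live are jointly independent of the play during $B_i$, and independent of each other. So these rounds contribute at least $(\alpha/4)\,\E M_i$.
\item The rounds after $B_i$ contribute zero, by (F3).
\end{itemize}
By \eqref{eq:linear}, the indices of level $j$ satisfy $\sum_i\E M_i\le4(A+1)/\alpha+2\alpha JnD$. Adding the $J$ levels to \eqref{eq:hits} accounts for every round:
\[
nD\le(32\sqrt n+16J^3)(A+1)+nD/2.
\]
Thus $A+1=\Omega(\min\{\sqrt{TD},\,T/\log^3T\})$, where $D=\Omega(\min\{T,\log N/\log T\})$. The separate lower bound of $\sqrt T/8$ absorbs the additive $1$.
\end{proof}

\subsection{When Sublinear Error Is Impossible}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The first case follows from Theorem~\ref{thm:main}. Suppose instead that $N_\varepsilon(V)=\infty$ for some $\varepsilon>0$. Call $e<e'$ \emph{separated} if $V(e',y)-V(e,y)>\varepsilon$ for some $y$.

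We first find arbitrarily long chains of thresholds in which consecutive members are separated. Let $z_0=0$. Let $z_{i+1}$ be the supremum of the $e\in[z_i,1)$ such that $V(e,y)-V(z_i,y)\le\varepsilon$ for all $y$. This sequence never reaches $1$, since $N_\varepsilon(V)=\infty$. If it is strictly increasing, then $z_0,z_2,z_4,\ldots$ is a chain. If $z_{i+1}=z_i$, then every $e>z_i$ is separated from $z_i$. By right-continuity, $e$ is also separated from some point of $(z_i,e)$, and repeating this gives a chain.

Set $\theta=c\varepsilon/4$ and $k=\lceil4/\theta\rceil$, and take a chain $e_0<e_1<\cdots$ with $(2k)^T$ members. For each $i\ge1$, mix an outcome that separates $e_{i-1}$ and $e_i$ with $y^+$ or $y^-$, so that $V(e_{i-1},y)+V(e_i,y)$ has mean zero. The separating outcome gets weight at least $c/(1+c)\ge c/2$. By monotonicity, the resulting distribution $\pi_i$ satisfies
\[
\E_{\pi_i}V(e_i,y)=-\E_{\pi_i}V(e_{i-1},y)\ge\theta.
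\]

The adversary keeps a run of consecutive thresholds from the chain, initially all of them. In each round it cuts the run into $k$ equal parts and picks one uniformly. If $e_i$ is the first threshold in the right half of this part, it draws $y_t\sim\pi_i$. After seeing $p_t$, it keeps the right half if $p_t$ exceeds every threshold in the part, and the left half otherwise. One threshold $e^*$ survives all $T$ rounds.

If $p_t$ exceeds every threshold in the part, then $\chi(p_t,e^*)g_t(e^*)\ge V(e_i,y_t)$. If it exceeds none, then $\chi(p_t,e^*)g_t(e^*)\ge-V(e_{i-1},y_t)$. Given the past, $p_t$ is independent of the part and the outcome, so the remaining case has probability at most $1/k$. By \eqref{eq:linear},
\[
\E[\Err(e^*)]\ge T\big(\theta(1-1/k)-1/k\big)\ge\theta T/2 .
\]
For a quantile with $Y=[0,1]$, take $y^+=0$ and $y^-=1$, and note that $N_{1/2}(V)=\infty$.
\end{proof}

\appendix
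\section{Related Work}\label{app:related}

\subsection{One Forecast for Many Losses}
For probability forecasts, U-calibration \cite{KLST} controls external regret for all bounded proper losses. Swap regret versions appear in \cite{RS,HW,LSS}. For binary outcomes, $\CAL_V^*$ is the calibration decision loss of \cite{HW} up to normalization, and Lemma~\ref{lem:threshold} is the analogue of the reduction to V-shaped scores used there and in \cite{KLST}.

Rivkin et al.\ \cite{Riv} obtain $\widetilde O(d\sqrt{kT})$ swap regret for all agents with $k$ actions from a $d$-dimensional forecast. Forecasting a full distribution on our grid has $d=N$, so this bound is polynomial in $N$. Kim et al.\ \cite{KGMT} study online quantile forecasts that serve many proper losses at once. Their criterion is omniprediction, which compares the forecast with a benchmark class. Ours compares it with every relabeling of its own values.

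\subsection{Calibration for Elicitable Properties}
The definition of $\CAL_S$ and the first near-optimal bound for the absolute loss are from \cite{HSW}. The works \cite{NR,HLSS} measure the bias of the identification function at the predicted value. As explained in \cite{HSW}, this is a different error, and their results for quantiles need a Lipschitz condition on the outcome distributions. The decomposition of scores into thresholds is classical, and we use it in the form given in \cite{EGJK}.

\subsection{Techniques}
Choosing a distribution that cancels the first-order change of a potential is the method of Blackwell \cite{Bla}, applied to calibration by Foster \cite{Fos}. Refining a discretization where it is used often is standard in bandit problems \cite{KSU}, and adaptive discretizations have been used for calibration \cite{HMRZ}. Re-checking the endpoints of a range is a device from noisy binary search \cite{FRPU}. What our algorithm adds is the tolerance $R/n_v$, together with the accounts that make \eqref{eq:balance} solvable in closed form.

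The rare random events attached to dyadic blocks in Theorem~\ref{thm:lower}(b) are inspired by the swap regret lower bounds of \cite{DDFG,PR}. The adversary in Theorem~\ref{thm:dichotomy} adapts the standard argument that thresholds cannot be learned online \cite{Lit}.

\end{document}
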